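# Compact Projection Revisited: A Short Proof of the Bound on Code Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact Projection searches for near neighbors by ranking short random binary codes and checking the best few candidates exactly. Min et al. showed that on weakly separable data, $O\big(\frac{\ln(2/\delta)+\ln n}{(1-1/c)^2\Delta}\big)$ bits per point yield a $c$-approximate neighbor with probability $1-\delta$. We give a short, self-contained proof of this theorem. A failed query forces a certain weighted sum over the database to be large, and the mean of that sum can be bounded by looking at a single bit. The proof uses no quoted tail bound, no threshold on Hamming distance, and no case analysis of the data. It also lowers the leading constant from $16\pi$ to $4\pi$.

## 1. Introduction

Large image collections are often searched in two stages. A cheap comparison of binary codes discards most of the database, and exact distances are computed for what remains. The size of such an index is governed by the length of the codes, so one would like to know how short they can be.

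Random binary codes have a long history in this setting. Kushilevitz et al. [9] used random binary tests for approximate search. Charikar [5] proposed recording the signs of random projections, building on an identity of Goemans and Williamson [8]. Min et al. [10] analyzed the two-stage search with these sign codes, under the name *Compact Projection*. Their main theorem says that logarithmically many bits suffice when no small spherical cap holds too much of the data. Their proof splits into two cases and, in the first, controls the Hamming distances of near and far points separately.

In this paper, we prove the same theorem by computing one expectation. The algorithm uses only the order of the Hamming distances, so we compare each far point directly with the nearest neighbor. With a suitable weight, the effect of one bit on this comparison is bounded by a perfect square, and the code length can be read off. The tools are classical, and Section 4 credits them and the closest earlier arguments.

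## 2. Problem Statement and Algorithm

The database $X$ consists of $n$ unit vectors in $\mathbb{R}^d$, $d\ge2$, with repeated vectors counted separately. We write $\|\cdot\|$ for the Euclidean norm and $\theta(u,v)\in[0,\pi]$ for the angle between nonzero vectors.

The unit sphere is also the setting of the proof in [10] (see its Lemma 4 and its Discussion). Section 5 shows that the theorem is false without normalization. The query may have any norm.

**Problem 1** ($c$-NN). *Given $c>1$ and a query $q\in\mathbb{R}^d$, find $x\in X$ with $\|q-x\|\le c\min_{x'\in X}\|q-x'\|$. Such a point is called a $c$-NN of $q$.*

The scheme of [10] has two parameters: the code length $k$ and the number of candidates $\mathcal T$. Let $\sigma$ replace each positive coordinate of a vector by $1$ and every other coordinate by $0$.

**Algorithm 1** (Encoding).
1. Draw a $k\times d$ matrix $R$ of independent $\mathcal N(0,1)$ entries.
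2. Store $\sigma(Rx)$ for every $x\in X$.

**Algorithm 2** (Query).
1. For every $x\in X$, find the Hamming distance $H_x$ between $\sigma(Rx)$ and $\sigma(Rq)$.
2. Keep as *candidates* the $\mathcal T$ points with smallest $H_x$, breaking ties arbitrarily. If $\mathcal T\ge n$, keep all points.
3. Output a candidate closest to $q$.

The query *fails* if the output is not a $c$-NN. All probabilities are over $R$, with $X$ and $q$ fixed.

## 3. Correctness and Computational Complexity

We use two elementary geometric facts, both proved in the appendix. The first is the identity of [8], which describes a single bit.

**Lemma 1.** *For nonzero $u,v$ and a standard Gaussian vector $r$, we have $\mathbb P[\sigma(r\cdot u)\ne\sigma(r\cdot v)]=\theta(u,v)/\pi$.*

The second passes from angles to distances with no loss in the factor $c$.

**Lemma 2.** *Let $x,p$ be unit vectors, $q\neq0$ and $c>1$. If $\theta(q,x)\le c\,\theta(q,p)$, then $\|q-x\|\le c\,\|q-p\|$.*

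The assumption on the data is that of [10]. We give a name to the bound it contains.

**Definition 1** (Weak separability). *Let $0<\Delta\le\pi$ and $0<l<1$. The database is $\Delta$-weakly separable, with integer bound $m=O(n^l)$, if every nonzero $q$ has at most $m$ points $x\in X$ with $\theta(q,x)\le\Delta$.*

**Theorem 1.** *Let $X$ be $\Delta$-weakly separable with bound $m$. For every $q\in\mathbb R^d$, $c>1$ and $\mathcal T>m$,*

$$\mathbb P[\text{the query fails}]\ \le\ \frac{n}{\mathcal T-m}\,\exp\left(-\frac{k\,(1-1/c)^2\Delta}{4\pi}\right).\tag{1}$$

*In particular, for $0<\delta<1$, Algorithm 2 solves Problem 1 with probability at least $1-\delta$ when $\mathcal T=m+1=O(n^l)$ and*

$$k=\left\lceil\frac{4\pi\ln(n/\delta)}{(1-1/c)^2\Delta}\right\rceil=O\left(\frac{\ln(2/\delta)+\ln n}{(1-1/c)^2\Delta}\right).\tag{2}$$

The second statement is Theorem 1 of [10], with explicit constants. The proof is given in full in the appendix. The costs stated in [10] follow as they do there.

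**Corollary 1.** *Fix $c,\delta,\Delta$ and $l$, and charge unit cost for arithmetic on coordinates and for operations on $O(\log n)$-bit words. Then*

- *encoding takes time $O(dn\log n)$;*
- *a query takes time $O(n+dn^l)$;*
- *the codes occupy $O(n)$ words.*

*Proof.* By (2), $k=O(\log n)$. Each code therefore takes $O(d\log n)$ time to compute and $O(1)$ words to store. A query computes one code, finds the $n$ Hamming distances and selects the smallest $\mathcal T$ in time $O(n)$, and then evaluates $O(n^l)$ exact distances. □

## 4. Comparison with Previous Results

**The original proof.** The only earlier proof of the theorem that we know is that of Min et al. [10]. It sorts the data by angle to the query and asks whether the $n^l$-th angle is at least $c$ times the first. If so, it places a threshold between the two expected Hamming distances. It then applies an upper Chernoff bound to the nearest point, a lower Chernoff bound to the distant points, and Markov's inequality to the number that cross the threshold. The other case is left to the reader. A Taylor expansion finally relates angles to distances, up to a constant factor.

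Our proof covers both cases together and keeps the Euclidean factor exactly $c$. It also retains the finer estimate in the appendix of [10]. For $m=n^l$ and $\mathcal T=2n^l$, inequality (1) shows that

$$k\ \ge\ \frac{4\pi\big((1-l)\ln n+\ln(1/\delta)\big)}{(1-1/c)^2\Delta}$$

suffices. The coefficient of $(1-l)\ln n$ in [10] is $16\pi$.

**Other analyses of candidate lists.** Counting the far points that enter a candidate list is an idea already present in [10]. Anagnostopoulos et al. [2] develop it for real-valued projections. Avarikioti et al. [3] treat binary codes, for a fixed search radius and constant success probability, using a threshold and a Chernoff bound. They also use the convexity fact behind Lemma 2.

**Pairwise comparisons.** The closest argument in outline is that of Deuser et al. [7, Section 3.2.1]. They study the difference of two Hamming distances for random hyperplane codes and take a union bound over far points. They estimate this difference by a normal approximation, which gives no guarantee for finite $k$. Xiao [11] also combines pairwise errors by a union bound, for codes made of coordinate signs. Applying Hoeffding's inequality to the difference would be rigorous, but it gives $\Delta^{-2}$ in place of the $\Delta^{-1}$ in (2).

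**Exponential moments.** Our weighted sum is an instance of the exponential moment method of Bernstein and Chernoff [6], and the square-root weight is the one familiar from the Bhattacharyya bound [4]. The same type of exponent governs differences of independent binomials in community detection [1]. A threshold proof, written out in full, needs one exponential moment for each tail, followed by estimates of $(1\pm\epsilon)\ln(1\pm\epsilon)$ to reach the usual Chernoff bounds. Here one moment suffices, and it takes two lines of algebra.

## 5. An Example with Unnormalized Data

The codes ignore the lengths of the data vectors, so a Euclidean guarantee needs some restriction on those lengths. To see this, work in $\mathbb R^n$ with standard basis $e_1,\dots,e_n$, and take

$$q=e_1,\qquad X=\{-e_1,\ 2c\,e_2,\ \dots,\ 2c\,e_n\}.$$

The data are pairwise orthogonal, so Definition 1 holds with $m=1$ for every $\Delta<\pi/4$. The point $-e_1$ is at distance $2$ from $q$, and all others are at distance greater than $2c$. Hence $-e_1$ is the only $c$-NN.

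By Lemma 1, $-e_1$ has Hamming distance $k$ almost surely, while each other point has Hamming distance $k$ with probability $2^{-k}$. For $-e_1$ to be a candidate, all $n-\mathcal T$ discarded points must have Hamming distance $k$. If $\mathcal T\le n/2$, Markov's inequality bounds the probability of success by $n2^{-k}/(n-\mathcal T)\le2^{1-k}$.

## 6. Discussion

The code length of Compact Projection follows from a count of candidates and a calculation on one bit. Separability is used only at the given query, and the unit norms matter only for converting angles to distances. If Problem 1 and the last step of Algorithm 2 measure distance by angle, the same proof applies to arbitrary nonzero vectors. More generally, it applies to any code with independent, identically distributed bits that separate two points with probability proportional to their distance.

## Appendix: Proofs and Derivations

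**Proof of Lemma 1.** Project $r$ onto a plane through the origin containing $u$ and $v$. By rotation invariance, the direction of the projection is uniform on the unit circle. The directions having positive inner product with $u$ form a half circle, and those for $v$ form the same half circle rotated by $\theta(u,v)$. Their symmetric difference has length $2\theta(u,v)$, out of $2\pi$. □

**Proof of Lemma 2.** Write $\theta_z=\theta(q,z)$. The sine vanishes at $0$ and is concave and increasing on $[0,\pi/2]$, so

$$\sin\frac{\theta_x}{2}\ \le\ c\sin\frac{\theta_x}{2c}\ \le\ c\sin\frac{\theta_p}{2}.$$

For a unit vector $z$, the law of cosines reads $\|q-z\|^2=(\|q\|-1)^2+4\|q\|\sin^2(\theta_z/2)$. Hence $\|q-x\|^2\le c^2\|q-p\|^2$. □

**Proof of Theorem 1.** We may assume $q\ne0$, since otherwise every point is a nearest neighbor. Fix a nearest neighbor $p\in X$ of $q$, and write $\theta_x=\theta(q,x)$. Call $x\in X$ *far* if $\theta_x>\Delta$ and $\theta_x\ge c\,\theta_p$. Put

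$$t=\frac1{\sqrt c}<1,\qquad W=\sum_{x\text{ far}}t^{\,H_x-H_p}.$$

*Failure makes $W$ large.* If the query fails, no candidate is a $c$-NN. In particular $p$ was discarded, so there are $\mathcal T$ candidates and each has $H_x\le H_p$. Each also has $\theta_x>c\,\theta_p$, by Lemma 2, and at most $m$ of them have $\theta_x\le\Delta$. So at least $\mathcal T-m$ candidates are far, and each of these contributes at least $1$ to $W$. Since $W\ge0$ always,

$$(\mathcal T-m)\,\mathbb P[\text{the query fails}]\ \le\ \mathbb E\,W.\tag{3}$$

*The mean of $W$ is small.* Fix a far point $x$. Let $A$ be the indicator that the codes of $p$ and $q$ differ in the first bit, and let $B$ be the same indicator for $x$ and $q$. Since $A,B\in\{0,1\}$,

$$t^{B-A}=\big(1+(t^{-1}-1)A\big)\big(1-(1-t)B\big)\ \le\ 1+(t^{-1}-1)A-(1-t)B,$$

where we dropped a nonpositive cross term. The right side is linear, so the dependence between $A$ and $B$ does not matter. By Lemma 1, $\mathbb EB=\theta_x/\pi$ and $\mathbb EA=\theta_p/\pi\le t^2\theta_x/\pi$. Therefore

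$$\mathbb E\,t^{B-A}\ \le\ 1+\big(t-t^2-1+t\big)\frac{\theta_x}{\pi}\ =\ 1-(1-t)^2\,\frac{\theta_x}{\pi}\ \le\ e^{-(1-t)^2\Delta/\pi}.$$

The rows of $R$ are independent and identically distributed, so $\mathbb E\,t^{H_x-H_p}=(\mathbb E\,t^{B-A})^k$. Summing over the at most $n$ far points gives

$$\mathbb E\,W\ \le\ n\,e^{-k(1-t)^2\Delta/\pi}.\tag{4}$$

Finally, $1-1/c=(1+t)(1-t)\le2(1-t)$, so (3) and (4) give (1). With $\mathcal T=m+1$ and $k$ as in (2), the right side of (1) is at most $\delta$. □
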